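# Sparse Recovery in MIMO Radar with Arbitrary Receive Arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study sparse recovery in MIMO radar on an azimuth-range-Doppler grid without any assumption on the array of $N_R$ receive antennas. The pulses are Gaussian, and the scene has a fixed support and random phases. We require the transmit array to have a restricted isometry property whose order is at least $\sqrt{N_R}$ and exceeds the number of targets in any range-Doppler cell. We also require a pulse length $N_t$ of at least $N_R^4$ times logarithmic factors, which involve the signal-to-noise ratio or the conditioning of the scene. Under these conditions an iteratively whitened LASSO reports no false targets and estimates every reflectivity with an explicit error bound. For typical ranges and speeds, this bound matches the Cramér–Rao bound with known support, for any pulses of the same power on target, up to logarithmic factors in the sample size and the noise level. Without noise, the number of samples needed is, up to a factor $\log^3$, the largest number of targets per dimension in a subspace of receive steering vectors. This quantity extends the balancedness parameter of Dorsch and Rauhut to all receive arrays. Plain $\ell_1$-minimization can miss this limit by a factor of almost $N_R$, even for a half-wavelength receive array.**

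## I. Introduction

A MIMO (multiple-input multiple-output) radar with $N_R$ receive antennas and $N_t$ time samples collects $N_RN_t$ numbers. One hopes to recover almost that many targets from them. Dorsch and Rauhut [1], [2] discovered that success depends on how the targets are distributed over the angles. They quantified this for a particular uniform array, in which any two receive steering vectors are equal or orthogonal. For other arrays these vectors may be nearly dependent in many ways and on many scales. It is then unclear which property of a scene limits recovery, and whether the limit comes from the measurements or from the algorithm.

This paper answers both questions for every receive array. We assume random target phases, a transmit array that is well conditioned on sparse vectors, and sufficiently long pulses; see (A1)–(A3) below. We attach a matrix differential equation to the angles of the scene. Its solution bounds the error of a tractable algorithm (Theorem 1). For typical ranges and speeds, the same solution bounds from below the error of an oracle that knows the support, whatever pulses are sent (Theorem 2). For noiseless data this yields a counting condition that is necessary and, up to logarithmic factors, sufficient (Theorem 3). Finally, $\ell_1$-minimization can fall short of this condition by a polynomial factor (Theorem 4).

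*Notation.* For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\preceq$ the semidefinite order. We identify $\mathbb C^m\otimes\mathbb C^n$ with $\mathbb C^{m\times n}$ through $\operatorname{mat}(a\otimes\varphi)=a\varphi^T$. The parallel sum of positive definite matrices is $X:Y=(X^{-1}+Y^{-1})^{-1}$. It is increasing in both arguments and is bounded above by each of them. We write $\|X\|_{L_p}=(\mathbb E|X|^p)^{1/p}$. The letters $C,c$ denote positive absolute constants that may change from line to line.

## II. MIMO Measurement Model

We use the model of [1]–[3] with general steering vectors. Put $m=N_R$ and $n=N_t$, and let $N_T$ be the number of transmit antennas. Each grid angle $\beta\in[N_\beta]=\{1,\dots,N_\beta\}$ has a receive steering vector $a_\beta\in\mathbb C^m$ and a transmit steering vector $b_\beta\in\mathbb C^{N_T}$, both of unit norm. Nothing else is assumed about the $a_\beta$.

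A range-Doppler *cell* $\lambda=(\tau,\nu)\in\mathbb Z_n^2$ acts by $(\pi(\lambda)g)_t=e^{2\pi i\nu t/n}g_{t-\tau}$. These unitary operators satisfy

$$\operatorname{tr}\big(\pi(\lambda)^*\pi(\lambda')\big)=n\delta_{\lambda\lambda'},\qquad \sum_\lambda\pi(\lambda)gg^*\pi(\lambda)^*=n\|g\|_2^2I.\tag{1}$$

The pulses are the columns of $G\in\mathbb C^{n\times N_T}$. There are $N=N_\beta n^2$ grid points $\Theta=(\beta,\lambda)$. The measurement matrix $A$ and the data are given by

$$A_\Theta=a_\beta\otimes\varphi_\Theta,\qquad \varphi_\Theta=n^{-1/2}\pi(\lambda)Gb_\beta,\qquad y=Ax+\sigma\xi.\tag{2}$$

Here $\xi$ is a standard complex Gaussian vector, and the scene $x$ has support $S$ of size $s$. In a formula involving $\Theta$, the letter $\beta$ always denotes the angle of $\Theta$.

Fix a failure probability $\varepsilon\in(0,1)$ and a number of iterations $L\ge7$, and put

$$q=3\log(NN_TN_RL/\varepsilon).$$

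Let $B=(b_1|\dots|b_{N_\beta})$. Its restricted isometry constant $\delta_k(B)$ is the least $\delta$ such that $|\|Bz\|_2^2-1|\le\delta$ for all $k$-sparse unit vectors $z$. Our recovery results use three assumptions.

**(A1)** The entries of $G$ are independent standard complex Gaussians. The support and the magnitudes of $x$ are fixed. The phases $\chi_\Theta=x_\Theta/|x_\Theta|$ are independent and uniform on the unit circle, and $G,\chi,\xi$ are independent.

**(A2)** For some integer $k\ge\sqrt{N_R}$, every cell contains fewer than $k$ targets and $\delta_k(B)\le c/\sqrt q$.

**(A3)** $N_t\ge CN_R^4L^3q^6$.

Assumption (A1) is the one made in [1]. The isometry condition in (A2) holds with high probability for $N_T\ge Cqk\log^4N_\beta$ transmitters placed at random in the virtual aperture, since $B$ is then a random partial Fourier matrix [4, Ch. 12]. Some restriction per cell is unavoidable: if all $a_\beta$ coincide, the columns belonging to one cell span at most $N_T$ dimensions.

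We realize each phase as $\exp(2\pi i\Phi(g))$, where $g$ is a real standard Gaussian with distribution function $\Phi$. Thus $(\chi,\xi)$ is a $C$-Lipschitz function of a real standard Gaussian vector $\omega$.

## III. Balanced Supports

Strohmer and Friedlander [3] proved that $N_RN_t\gtrsim s\log N$ measurements suffice for uniform arrays and random supports. Dorsch and Rauhut [1], [2] treated fixed supports, for transmit spacing $1/2$, receive spacing $N_T/2$ (in wavelengths) and $N_\beta=N_TN_R$. In that geometry $a_\beta$ depends only on the class $[\beta]$ of $\beta$ modulo $N_R$, and different classes have orthogonal vectors. Let $S_{[\beta]}$ be the set of targets in a class, and define the balancedness $\eta$ by $\max_\beta|S_{[\beta]}|=\eta s/N_R$. They showed that the LASSO finds all sufficiently strong targets if

$$N_RN_t\gtrsim\eta s\log^3(N/\varepsilon).\tag{3}$$

Random arrays are analyzed in [5], [6]. Heckel [7] recovers up to $\min\{N_t,N_TN_R\}$ separated off-grid targets, up to logarithmic factors, with uniform arrays. All these results prescribe the receive array or its distribution. We know of no earlier guarantee for arbitrary receive arrays with a matching lower bound.

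## IV. The Whitened LASSO

For a positive definite $m\times m$ matrix $M$, define

$$c_\beta(M)=\frac1{a_\beta^*M^{-1}a_\beta},\qquad u_\beta=\sqrt{c_\beta(M)}\,M^{-1/2}a_\beta .$$

The $u_\beta$ are unit vectors. The number $c_\beta(M)$ is Capon's spectrum [8]: the least output power of a beamformer with unit gain at $\beta$ under interference with covariance $M$. It is increasing and homogeneous of degree one in $M$.

Put $\psi(t)=t/(1+t)$, $\theta=C_1q^{3/2}$ and $\mu=c_1/(L\sqrt{mq})$, with suitable absolute constants $C_1,c_1$. Start from $M_0=2^L\sigma^2I$. For $j=0,\dots,L$, set $M=M_j$ and $\alpha=\alpha_j=1+j/L$, and do the following.

1. Compute
$$\hat x\in\arg\min_z\ \tfrac12\big\|(M^{-1/2}\otimes I)(y-Az)\big\|_2^2+\theta\sum_\Theta\frac{|z_\Theta|}{\sqrt{c_\beta(M)}}.\tag{4}$$
If $j=L$, return $x^\sharp=\hat x$.

2. With $R=M^{-1/2}\operatorname{mat}(y-A\hat x)$, form
$$\hat W=\frac{RR^*}n,\qquad \Gamma=\frac{\theta^2}n\sum_\Theta\psi\Big(\frac{|\hat x_\Theta|^2}{\theta^2c_\beta(M)}\Big)u_\beta u_\beta^*,$$
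$$Q=2\Gamma+2\big[(\alpha I-\Gamma):(5\hat W+I/20)\big].\tag{5}$$

3. Draw an independent standard Gaussian element $H_j$ of the space of Hermitian matrices with the Frobenius norm, and set
$$M_{j+1}=M^{1/2}(Q+\mu H_j+I/L)M^{1/2}.$$

The algorithm fails if a matrix to be inverted is not positive definite. Its input is $y$, the steering vectors, the pulses, $\sigma$, $L$ and $\varepsilon$. Its main cost is $L+1$ LASSO problems, all on the same data. The matrix $\Gamma$ accounts for the interference left by detected targets, and $\hat W$ bounds the interference from the others.

The algorithm has several precursors. Iterated Capon weights are used in the iterative adaptive approach [9]. Joint estimation of a sparse vector and a noise covariance appears in [10], and data-dependent column scaling for the LASSO in [11]. The random perturbation in step 3, which lets us reuse the data, is an idea from adaptive data analysis [12].

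## V. Nonuniform Recovery

**Definition 1.** *Let $\Psi(Z)=\sum_{\Theta\in S}c_\beta(Z)a_\beta a_\beta^*$, and let $Z(t)$ solve*

$$Z'=\Psi(Z),\qquad Z(0)=I.\tag{6}$$

*The noise gain at the angle $\beta$ is $\gamma_\beta(t)=c_\beta(Z(t))$.*

The noise gain depends only on the receive array and on the target angles, counted with multiplicity. The map $\Psi$ is locally Lipschitz and increasing, and $0\preceq\Psi(Z)\preceq s\|Z\|I$. Hence $Z$ exists for all $t\ge0$, is increasing, and satisfies

$$Z(t+h)\succeq Z(t)+h\Psi(Z(t)),\qquad h\ge0.\tag{7}$$

Equation (6) is related to the asymptotic fixed-point equation of Hanly and Tse for multiuser receivers with several antennas [13].

**Theorem 1.** *Assume (A1)–(A3), $\sigma>0$ and $\|x\|_2^2\le2^{L-1}\sigma^2$. With probability at least $1-\varepsilon$, the whitened LASSO returns $x^\sharp$ with $\operatorname{supp}(x^\sharp)\subset S$ and*

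$$|x^\sharp_\Theta-x_\Theta|^2\le C\sigma^2q^3\,\gamma_\beta\!\Big(\frac{CLq^3}{N_t}\Big)\qquad\text{for all }\Theta\in S.\tag{8}$$

In particular, every target whose squared magnitude exceeds the right-hand side is detected. Note that $L$ need only be logarithmic in the signal-to-noise ratio.

For the array of Section III, equation (6) is diagonal and $\gamma_\beta(t)=\exp(|S_{[\beta]}|t)$. The gain in (8) is then bounded when $N_RN_t\gtrsim\eta sLq^3$, which is (3) up to logarithmic factors in the signal-to-noise ratio. The uniform transmit array used there need not satisfy (A2). However, the problem splits into one problem per class, each with $m=1$ and orthonormal $b_\beta$, and Theorem 1 applies to each of them.

Theorem 1 is proved in Section VIII.

## VI. Lower Bound

Suppose that an oracle reveals the target positions $\Theta_1,\dots,\Theta_s$. Let $d_j$ be the distance of $A_{\Theta_j}$ from the span of the other $A_{\Theta_i}$. Then $\sigma^2/d_j^2$ is the variance of the least squares estimate of $x_{\Theta_j}$, and it is the Cramér–Rao bound. The next result needs none of (A1)–(A3).

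**Theorem 2.** *Fix any arrays, any angles $\beta_1,\dots,\beta_s$ and any pulses $G$ with $Gb_{\beta_i}\neq0$ for all $i$. Let the cells $\lambda_1,\dots,\lambda_s$ be independent and uniform. Then, for every $j$,*

$$\mathbb E\,d_j^2\le\frac{2\|\varphi_{\Theta_j}\|_2^2}{\gamma_{\beta_j}(1/(10N_t))}.$$

The number $\|\varphi_{\Theta_j}\|_2^2$ is the power sent towards the target. It does not depend on the cell, and it is close to $1$ for Gaussian pulses. If it is at most $1$, Markov's inequality shows that for at least nine tenths of the placements

$$\frac{\sigma^2}{d_j^2}\ge\frac{\sigma^2}{20}\,\gamma_{\beta_j}\!\Big(\frac1{10N_t}\Big).\tag{9}$$

The bounds (8) and (9) agree, target by target, after $N_t$ and $\sigma^2$ are changed by logarithmic factors. In this sense neither knowledge of the support nor waveform design improves on Theorem 1.

*Proof.* Write $a_i=a_{\beta_i}$ and $\varphi_i=\varphi_{\Theta_i}/\|\varphi_{\Theta_i}\|_2$. The $\varphi_i$ are independent unit vectors, and $\mathbb E\varphi_i\varphi_i^*=I/n$ by (1). For $J\subset[s]$, let $\Pi_J$ project onto the orthogonal complement of $\{a_i\otimes\varphi_i:i\in J\}$. Define $F(J)\succeq0$ by

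$$v^*F(J)w=\frac1n\,\mathbb E\sum_{l=1}^n(v\otimes e_l)^*\Pi_J(w\otimes e_l).$$

Let $i\notin J$ and $p=\Pi_J(a_i\otimes\varphi_i)$. Then $\Pi_J-\Pi_{J\cup\{i\}}=pp^*/\|p\|_2^2$, with $0/0=0$. By the Cauchy–Schwarz inequality,

$$w^*\big(F(J)-F(J\cup\{i\})\big)w\ge\frac1n\,\mathbb E\frac{|p^*(w\otimes\varphi_i)|^2}{\|p\|_2^2}\ge\frac{|a_i^*F(J)w|^2}{n\,a_i^*F(J)a_i}.\tag{10}$$

Now let $J$ contain each index independently with probability $t\le1/2$, and let $F(t)$ be the mean of $F(J)$. It satisfies $F(t)\succeq(1-t)^sI$. Let $F_i^-$ and $F_i^+$ be the conditional means given $i\notin J$ and $i\in J$, and put $\Delta_i=F_i^--F_i^+$. Then

$$0\preceq\Delta_i\preceq F_i^-\preceq2F,\qquad F=F_i^--t\Delta_i,\qquad F'=-\sum_i\Delta_i.$$

Averaging (10) and using Cauchy–Schwarz again gives $|a_i^*F_i^-w|^2\le n(w^*\Delta_iw)(a_i^*F_i^-a_i)$. We also have $|a_i^*\Delta_iw|^2\le(w^*\Delta_iw)(a_i^*F_i^-a_i)$. Therefore

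$$|a_i^*Fw|^2\le(\sqrt n+\tfrac12)^2(w^*\Delta_iw)\,2a_i^*Fa_i\le5n\,(w^*\Delta_iw)\,a_i^*Fa_i.$$

Summing over $i$ yields $-5nF'\succeq F\,\Psi(F^{-1})F$. Thus $X(t)=F(5nt)^{-1}$ satisfies $X(0)=I$ and $X'\succeq\Psi(X)$ on $[0,1/(10n)]$.

Since $\Psi$ is increasing, the Picard iterates of (6) started at $I$ increase to $Z$ and stay below $X$. Hence $Z\preceq X$. Finally, omitting columns can only increase $d_j$, so

$$\frac{\mathbb Ed_j^2}{\|\varphi_{\Theta_j}\|_2^2}\le a_j^*F_j^-(\tfrac12)a_j\le2a_j^*F(\tfrac12)a_j\le2a_j^*Z\big(\tfrac1{10n}\big)^{-1}a_j.\qquad\blacksquare$$

## VII. Exact Recovery

**Definition 2.** *For $0\le\zeta<1$, the density of $S$ at precision $\zeta$ is*

$$D_\zeta(S)=\max_{V}\frac{\#\{\Theta\in S:\operatorname{dist}(a_\beta,V)\le\zeta\}}{\dim V},$$

*where $V$ ranges over the nonzero subspaces of $\mathbb C^{N_R}$.*

For all sufficiently small $\zeta$ we have $D_\zeta=D_0$. By Edmonds' theorem [14], $\lceil D_0(S)\rceil$ is the least number of groups into which the targets can be split so that each group has linearly independent receive steering vectors. For the array of Section III, $D_0(S)=\eta s/N_R$.

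**Theorem 3.** *(a) If $N_t<D_\zeta(S)$, then for all pulses and transmit arrays there is a unit vector $z$ supported in $S$ with $\|Az\|_2\le\zeta\sqrt s\max_\Theta\|\varphi_\Theta\|_2$. In particular, if $N_t<D_0(S)$, then $Ax$ does not determine $x$ even when $S$ is known.*

*(b) Assume (A1)–(A3) and $0<\zeta<1$. Let $X\ge\|x\|_2$ be known, put $x_{\min}=\min_{\Theta\in S}|x_\Theta|$, and let $L\ge C(\log(qX/x_{\min})+\log N_R\,\log(e/\zeta))$. If*

$$N_t\ge C\,D_\zeta(S)\,q^3,\tag{11}$$

*then with probability at least $1-\varepsilon$ the scene $x$ is recovered exactly from $Ax$ by $L+1$ LASSO problems and one linear system.*

The conditioning of the receive array and the dynamic range of the scene enter (11) only through $\log L$. They enter the side condition (A3) through $L$.

*Proof.* (a) For a maximizing $V$, more than $n\dim V$ columns lie within distance $\zeta\max_\Theta\|\varphi_\Theta\|_2$ of $V\otimes\mathbb C^n$. Their projections onto this space are linearly dependent. Take $z$ to be a normalized dependency.

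(b) Let $\kappa>0$, and let $V$ be spanned by the eigenvectors of $Z=Z(t)$ with eigenvalues above $\kappa$. Then $\operatorname{dist}(a_\beta,V)^2\le\kappa/c_\beta(Z)$. So at most $D_\zeta\dim V$ targets satisfy $\zeta^2c_\beta(Z)>\kappa$. Put $\vartheta=1/(2\log(e/\zeta))$ and integrate against $d(\kappa^\vartheta)$ to get

$$\sum_{\Theta\in S}c_\beta(Z)^\vartheta\le\zeta^{-2\vartheta}D_\zeta\operatorname{tr}Z^\vartheta\le eD_\zeta\operatorname{tr}Z^\vartheta.$$

Jensen's inequality gives $a_\beta^*Z^{\vartheta-1}a_\beta\le c_\beta(Z)^{\vartheta-1}$. Hence

$$(\operatorname{tr}Z^\vartheta)'=\vartheta\sum_{\Theta\in S}c_\beta(Z)\,a_\beta^*Z^{\vartheta-1}a_\beta\le e\vartheta D_\zeta\operatorname{tr}Z^\vartheta,$$

and so $\gamma_\beta(t)\le\|Z(t)\|\le m^{1/\vartheta}\exp(eD_\zeta t)$.

Add artificial noise of variance $\sigma^2=2^{1-L}X^2$ to $Ax$ and apply Theorem 1. Under (11), the right-hand side of (8) is at most $Cq^3X^2m^{1/\vartheta}2^{-L/2}$, which is less than $x_{\min}^2$. Thus $\operatorname{supp}(x^\sharp)=S$. The columns on this support are linearly independent by Proposition 1(i) below. Solving the noiseless system on $S$ returns $x$. $\blacksquare$

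Let $s_{\max}$ be the largest number of targets at one angle. Every array has $D_0(S)\ge\max\{s_{\max},s/N_R\}$. The half-wavelength receive array

$$a_\beta=m^{-1/2}\big(e^{2\pi il\beta/N_\beta}\big)_{l=0}^{m-1},\qquad N_\beta\ge2,\tag{12}$$

attains this value for every $S$, already at precision $\zeta=N_\beta^{-2m}$. Indeed, its nodes are $4/N_\beta$-separated. By Lagrange interpolation, any $m$ or fewer distinct $a_\beta$ form a matrix with least singular value at least $m^{-1}(2/N_\beta)^{m-1}>\zeta\sqrt m$. So a proper subspace $V$ is within $\zeta$ of at most $\dim V$ of them.

For (12), Theorem 3 therefore allows almost $N_RN_t$ targets even when all of them lie in a single receive beam. Plain $\ell_1$-minimization cannot recover such scenes.

**Theorem 4.** *Assume (A1). Let the receive array be (12) with $N_\beta\ge N_R^2$, and let the transmit array be arbitrary. Suppose that all targets have angles in $\{1,\dots,N_R\}$ and that $s\ge CN_t\log(2N_RN_t)$. With probability at least $1-4N_\beta e^{-cN_t}$, the scene $x$ does not minimize $\|z\|_1$ subject to $Az=Ax$.*

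*Proof.* With probability at least $1-2N_\beta e^{-cn}$, all $\|\varphi_\Theta\|_2^2$ lie in $[1/2,2]$. Fix such a $G$. If $x$ is a minimizer, there is a $v$ with $A_S^*v=\chi$ and $\|A^*v\|_\infty\le1$. Summing $|A_\Theta^*v|^2$ over the cells and using (1) gives $\|a_\beta^*\operatorname{mat}(v)\|_2^2\le2n$ for all $\beta$. Since $\sum_\beta a_\beta a_\beta^*=(N_\beta/m)I$, we get $\|v\|_2^2\le2mn$.

Let $V\subset\mathbb C^m$ consist of the polynomials in $l$ of degree less than $d$. For $\beta\le m$, Taylor's formula gives $\operatorname{dist}(a_\beta,V)\le(2\pi)^d/d!$. This is at most $1/(8\sqrt{mn})$ for some $d\le C\log(2mn)$. Projecting $v$ onto $V\otimes\mathbb C^n$ therefore changes each entry of $A_S^*v$ by at most $1/4$.

It follows that $\chi$ is within $\sqrt s/4$ of the fixed space $A_S^*(V\otimes\mathbb C^n)$, whose dimension is at most $dn\le s/2$. But the distance of $\chi$ from this space has second moment at least $s/2$ and is $C$-Lipschitz in $\omega$. By Gaussian concentration it is at most $\sqrt s/4$ with probability at most $2e^{-cs}$. $\blacksquare$

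For example, take $N_T=N_R=m$ large, $N_\beta=m^2$, $N_t=m^8$, the receive array (12) and a random transmit array. Spread unit-magnitude targets evenly over the angles $1,\dots,m$, in distinct cells. Theorem 3 applies with $L\asymp m\log^2m$ and recovers $cN_RN_t/\log^3m$ targets. By Theorem 4, $\ell_1$-minimization fails from $CN_t\log m$ targets on. This comparison concerns noiseless data, since by Theorem 3(a) such crowded scenes are ill conditioned for every method.

## VIII. Proof of Theorem 1

We first analyze one iteration for a deterministic $M$. We then show that the dependence of $M_j$ on the data does no harm. We often use that a nonnegative random variable exceeds $e$ times its $L_q$-norm with probability at most $e^{-q}$.

### A. Probabilistic tools

**Lemma 1.** *Let $F:\mathbb R^d\to\mathbb C^J$ be $\Lambda$-Lipschitz, let $\omega$ be standard Gaussian, and assume $\mathbb EF(\omega)=0$. Let $g\in\mathbb C^J$ be standard complex Gaussian. For every seminorm $\mathcal N$ and $p\ge1$,*

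$$\|\mathcal N(F(\omega))\|_{L_p}\le C\Lambda\|\mathcal N(g)\|_{L_p}.$$

*Proof.* The Maurey–Pisier inequality [15, Thm. 2.2] bounds the left-hand side by $\frac\pi2\|\mathcal N(DF(\omega)\omega')\|_{L_p}$, where $\omega'$ is an independent copy of $\omega$. Given $\omega$, the vector $DF(\omega)\omega'$ is Gaussian, and its real covariance is dominated by that of $\sqrt2\Lambda g$. Jensen's inequality finishes the proof. $\blacksquare$

The next lemma follows by integrating the tail bound of [16, Thm. 1.5].

**Lemma 2.** *Let $X_j$ be $d_1\times d_2$ matrices with $\log(d_1+d_2)\le q$, and let $g_j$ be independent standard complex Gaussians. Then*

$$\Big\|\,\big\|\textstyle\sum_jg_jX_j\big\|\,\Big\|_{L_q}\le C\sqrt q\,\max\Big\{\big\|\textstyle\sum_jX_jX_j^*\big\|,\ \big\|\sum_jX_j^*X_j\big\|\Big\}^{1/2}.$$

The dimension condition holds in every application below. As in [2], we combine decoupling with a Khintchine inequality for matrix chaos. Non-orthogonal receive vectors make one of the resulting terms delicate, and this is where $k\ge\sqrt m$ is used.

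**Lemma 3.** *Let $u_\beta\in\mathbb C^m$ be fixed unit vectors, and let $J$ be a set of grid points with at most $k$ points per cell. Let $P=\operatorname{diag}(p_\Theta)_{\Theta\in J}$ satisfy $0\le p_\Theta\le\theta$ and $\sum_Jp_\Theta^2u_\beta u_\beta^*\preceq5nI$. Let $X$ have the columns $p_\Theta u_\beta\otimes\varphi_\Theta$. With probability at least $1-e^{-q}$,*

$$\|X^*X-P^2\|\le\delta_k(B)\theta^2+Cq\theta.$$

*Proof.* By (1), $\mathbb EX^*X$ has the entries $p_\Theta p_{\Theta'}(u_\beta^*u_{\beta'})(b_\beta^*b_{\beta'})\delta_{\lambda\lambda'}$. Entrywise multiplication by a Gram matrix of unit vectors does not increase the operator norm. Hence $\|\mathbb EX^*X-P^2\|\le\delta_k(B)\theta^2$.

Write $X=\sum_jg_jX_j$, where the $g_j$ are the entries of $G$. Then $\sum_jX_j^*X_j\preceq2\theta^2I$, and

$$\sum_jX_jX_j^*=\frac1n\sum_Jp_\Theta^2u_\beta u_\beta^*\otimes I\preceq5I.$$

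Let $X'$ be an independent copy of $X$. The matrices $X_\pm=(X\pm X')/\sqrt2$ are again independent copies, and $X^*X-X'^*X'=X_+^*X_-+X_-^*X_+$. By Jensen's inequality it therefore suffices to bound the $L_q$-norm of $\|X^*X'\|$ by $Cq\theta$.

Apply Lemma 2 to $X^*X'=\sum_{j,l}\bar g_jg_l'X_j^*X_l$, first in $g'$ and then in $g$. The result is $Cq$ times the largest norm of four arrangements of the blocks $X_j^*X_l$:

- all blocks in one row, or all in one column, each with norm at most $\sqrt{10}\,\theta$;
- row index $j$ and column index $l$, with norm $\|\sum_jX_jX_j^*\|\le5$;
- row index $l$ and column index $j$.

It remains to bound the last arrangement. View its test vectors as families of matrices $H_\Theta,H'_\Theta\in\mathbb C^{n\times N_T}$ with $\sum\|H_\Theta\|_F^2=\sum\|H_\Theta'\|_F^2=1$. Since the $\pi(\lambda)$ are unitary, its bilinear form is at most

$$\frac1n\sum_{\Theta,\Theta'}p_\Theta p_{\Theta'}|u_\beta^*u_{\beta'}|\,\|H_\Theta b_{\beta'}\|_2\|H'_{\Theta'}b_\beta\|_2\le\frac1n\max_{u,w}\sum_\Theta p_\Theta^2|u^*u_\beta|\,|w^*b_\beta|^2.\tag{13}$$

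Here $u,w$ range over unit vectors. The inequality is Cauchy–Schwarz, with $p_{\Theta'}$ paired with $\|H_\Theta b_{\beta'}\|_2$.

Any $k$ of the numbers $|w^*b_\beta|^2$ have sum at most $2$. So the squares of the $k$ largest have sum at most $2$, and all the other numbers are at most $2/k$. The weights $p_\Theta^2$ sum to at most $5n$ at each angle and to at most $5mn$ in total. Consequently

$$\sum_\Theta p_\Theta^2|w^*b_\beta|^4\le10n+20mn/k^2\le30n.$$

Since also $\sum_\Theta p_\Theta^2|u^*u_\beta|^2\le5n$, the right-hand side of (13) is at most $\sqrt{150}$. $\blacksquare$

### B. One iteration

Define the deterministic matrix

$$\Sigma(M)=\sigma^2I+\frac{\theta^2}n\sum_{\Theta\in S}c_\beta(M)\,\psi\Big(\frac{|x_\Theta|^2}{\theta^2c_\beta(M)}\Big)a_\beta a_\beta^*.$$

Like the interference functions of power control [17], $\Sigma$ is increasing and satisfies $\Sigma(tM)\preceq t\Sigma(M)$ for $t\ge1$. Moreover,

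$$\Sigma(M)\preceq\sigma^2I+\frac{\theta^2}n\Psi(M),\qquad\Sigma(M)\preceq(\sigma^2+\|x\|_2^2)I.\tag{14}$$

**Proposition 1.** *Let $1\le\alpha\le2$, and let $M\succ0$ be deterministic with $\Sigma(M)\preceq\alpha M$. There are a deterministic Hermitian matrix $\bar Q=\bar Q(M,\alpha)$ and an event $\Omega(M,\alpha)$ for $(\omega,G)$, of probability at least $1-CNe^{-q}$, with the following properties.*

*(i) On $\Omega(M,\alpha)$, problem (4) has a unique solution $\hat x$. Its support lies in $S$ and indexes linearly independent columns of $A$, and $|\hat x_\Theta-x_\Theta|^2\le4\theta^2c_\beta(M)$ for all $\Theta$.*

*(ii) On $\Omega(M,\alpha)$, the matrix (5) is defined and $\|Q-\bar Q\|_F\le C\theta qm^{3/2}/\sqrt n$.*

*(iii) The matrix $\bar M=M^{1/2}\bar QM^{1/2}$ satisfies $\Sigma(2M)\preceq\bar M\preceq2\alpha M$ and $\bar M\preceq22\Sigma(M)+M/5$.*

*Proof.* We fix a small absolute constant $\rho\le1/8$, then choose $C_1$ and the constant in (A2), and finally the constant in (A3). The constants $C$ in this proof do not depend on these choices.

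Put $z_\Theta=x_\Theta/\sqrt{c_\beta(M)}$ and $\tilde\xi=\sigma(M^{-1/2}\otimes I)\xi$. Let $U$ have the columns $u_\beta\otimes\varphi_\Theta$, and put $E=U^*U-I$. In these variables (4) is the ordinary LASSO with matrix $U$, data $Uz+\tilde\xi$ and parameter $\theta$. Set

$$p_\Theta=\min\{|z_\Theta|,\theta\},\qquad P=\operatorname{diag}(p_\Theta)_{\Theta\in S},\qquad T=\{\Theta:|z_\Theta|>\theta/2\},$$

$$W=M^{-1/2}\Sigma(M)M^{-1/2},\qquad W_0=\sigma^2M^{-1}+\frac1n\sum_Sp_\Theta^2u_\beta u_\beta^*.$$

These five objects are deterministic. Since $\psi(t)\le\min\{t,1\}\le2\psi(t)$,

$$W\preceq W_0\preceq2W\preceq4I.\tag{15}$$

*Step 1: good pulses.* Apply Lemma 3 to $S$. Apply it also to each set $S\cup\{\Theta\}$, with the weight at $\Theta$ set to $\theta$. This is allowed by (15), (A2) and $\theta^2\le n$. All the resulting bounds are at most $\rho^2\theta^2/\sqrt q$. Thus, with probability at least $1-(N+1)e^{-q}$,

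$$\|E_{\Theta S}P\|_2\le\rho^2\theta/\sqrt q,\qquad|E_{\Theta\Theta}|\le\rho\qquad\text{for all }\Theta,\tag{16}$$

$$\|E_{TS}P\|\le\rho\theta,\qquad\|E_{TT}\|\le\tfrac12,\qquad\|U_SP\|\le2\theta.\tag{17}$$

We call such a $G$ good, and we fix it in Steps 2 and 3.

*Step 2: a candidate solution.* Let $\operatorname{clip}_t$ be the projection of $\mathbb C$ onto the disc of radius $t$, and let $\operatorname{soft}(w)=w-\operatorname{clip}_\theta(w)$. Define $f$, supported in $T$, by

$$f_\Theta=\operatorname{soft}(z_\Theta)-\operatorname{soft}\big(z_\Theta+\operatorname{clip}_{\rho\theta}(v_\Theta)\big),\qquad v=Eh+U^*\tilde\xi,\qquad h=P\chi+f.$$

Since $\|E_{TT}\|\le1/2$, this fixed-point equation has a unique solution. Put $\hat z=z-h$ and $r=Uh+\tilde\xi$.

We can write $f_\Theta=\chi_\Theta\,\phi(\bar\chi_\Theta\operatorname{clip}_{\rho\theta}(v_\Theta))$, where $\phi(w)=\operatorname{soft}(|z_\Theta|)-\operatorname{soft}(|z_\Theta|+w)$ is $1$-Lipschitz and vanishes at $0$. Therefore $|f_\Theta|\le\rho\theta$, and any two realizations satisfy

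$$\|f-f'\|_2\le\|v_T-v_T'\|_2+2\rho\theta\|\chi-\chi'\|_2.\tag{18}$$

For fixed $G$, (17) and (18) give $\|f-f'\|_2\le6\rho\theta\|\chi-\chi'\|_2+4\|\xi-\xi'\|_2$. As $\rho\theta\ge1$, the maps $P^{-1}f$, $P^{-1}h$ and $r$ have Lipschitz constants at most $C\rho$, $C$ and $C\theta$ in $\omega$. They are odd in $(\chi,\xi)$, so they have mean zero and Lemma 1 applies to them.

*Step 3: three estimates.* We claim that, with probability at least $1-(N+3)e^{-q}$ over $\omega$:

- (a) $\|v\|_\infty\le\rho\theta$;
- (b) $\|n^{-1}\operatorname{mat}(r)\operatorname{mat}(r)^*-W_0\|\le1/100$;
- (c) the maps $H\mapsto U(H)h$ and $H\mapsto U_T(H)^*r$ have norm at most $\Lambda=C\theta\sqrt{qm}$.

In (c), $U(H)$ denotes $U$ with $G$ replaced by $H$, and $H$ carries the Frobenius norm.

For (a), Lemma 1 and (16) give $\|v_\Theta\|_{L_q}\le C\rho^2\theta+C\sqrt q\le\rho\theta/e$. Take a union bound over $\Theta$.

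For (b), fix a unit vector $w\in\mathbb C^m$ and let $F_w=\|w^*\operatorname{mat}(r)\|_2$. By independence, (15) and (16),

$$\mathbb E\|w^*\operatorname{mat}(U_SP\chi+\tilde\xi)\|_2^2=\sum_Sp_\Theta^2|w^*u_\beta|^2\|\varphi_\Theta\|_2^2+n\sigma^2w^*M^{-1}w$$

differs from $nw^*W_0w$ by at most $4\rho n$. By Lemma 1 applied to $P^{-1}f$, the $L_2$-norm of $\|w^*\operatorname{mat}(Uf)\|_2$ is at most $C\rho\sqrt n$. Hence $|\mathbb EF_w^2-nw^*W_0w|\le C\rho n$.

The function $F_w$ is $C\theta$-Lipschitz. So, except with probability $9^{-2m}e^{-q}$, it is within $C\theta\sqrt{m+q}\le\rho\sqrt n$ of its $L_2$-norm. A union bound over a $1/4$-net of at most $9^{2m}$ unit vectors bounds the norm in (b) by $C\rho\le1/100$.

For (c), define $V_\Theta H=u_\beta\otimes\pi(\lambda)Hb_\beta$, so that $\|V_\Theta\|=1$. The first map is $n^{-1/2}\sum_Sh_\Theta V_\Theta$. Since $\sum_Sp_\Theta^2\le4mn$, Lemmas 1 and 2 bound the $L_q$-norm of its norm by $C\sqrt{qm}$.

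The second map has the same norm as the matrix with columns $n^{-1/2}V_\Theta^*r$, $\Theta\in T$. Lemma 1 replaces $r$ by $C\theta g$ with $g$ standard Gaussian. For $g$, the two matrices in Lemma 2 are $n^{-1}\sum_TV_\Theta^*V_\Theta$ and the transpose of $\mathbb E_GU_T^*U_T$. Their norms are at most $|T|/n\le16m/\theta^2$ and $2$. This proves (c).

Let $\Omega_0$ be the set of $(\omega,G)$ for which $G$ is good and (a)–(c) hold. Its complement has probability at most $CNe^{-q}\le1/2$.

*Step 4: proof of (i).* On $\Omega_0$ the clipping of $v$ is inactive, and $|z_\Theta+v_\Theta|<\theta$ for $\Theta\notin T$. Hence $\hat z=\operatorname{soft}(z+v)$ in every coordinate. Since $z+v=\hat z+U^*r$, this is the optimality condition of the LASSO.

All minimizers have the same residual $r$, and $|U_\Theta^*r|<\theta$ off $T$. So they are all supported in $T$. As $U_T$ is injective, $\hat z$ is the only one. Together with $|h_\Theta|\le(1+\rho)\theta$ this proves (i). It also shows that $R=\operatorname{mat}(r)$.

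*Step 5: proof of (iii).* Work on $\Omega_0$. For $\Theta\in S$ put $t=|z_\Theta|^2/\theta^2$ and $\hat t=|\hat z_\Theta|^2/\theta^2$. Step 4 gives $\hat t\le t\le2\hat t+4$. Therefore

$$0\le\psi(t)-\psi(\hat t)\le\frac t{(1+t)(1+\hat t)}\le\frac{6t}{(1+t)(2+t)}=6\big(\psi(t)-\psi(t/2)\big).$$

Rearranging gives $2\psi(t/2)\le2\psi(\hat t)+\frac53(\psi(t)-\psi(\hat t))$. Summing over $S$, we obtain $W-\Gamma\succeq\sigma^2M^{-1}\succ0$ and

$$M^{-1/2}\Sigma(2M)M^{-1/2}\preceq2\Gamma+\tfrac53(W-\Gamma).\tag{19}$$

The first argument of the parallel sum in (5) dominates $W-\Gamma$, so $Q$ is defined. By (b) and (15), the second argument dominates $5(W-\Gamma)$. So the parallel sum dominates $\frac56(W-\Gamma)$, and $Q$ dominates the right-hand side of (19).

Bounding the parallel sum by each of its arguments gives $Q\preceq2\alpha I$ and $Q\preceq22W+I/5$. All three bounds pass to $\bar Q:=\mathbb E[Q\mid\Omega_0]$, which proves (iii).

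*Step 6: proof of (ii).* Take two points $(\omega,G)$ and $(\omega',G')$ of $\Omega_0$ at Euclidean distance $d$. Put $w=U(G-G')h+\tilde\xi-\tilde\xi'$. By (c), $\|w\|_2\le C\Lambda d$. Since $v_T=U_T^*r-h_T$,

$$r-r'=U'(h-h')+w,$$

$$v_T-v_T'=U_T(G-G')^*r+E'_{TS}(h-h')+U_T'^*w.$$

By (c) and (17), $\|v_T-v_T'\|_2\le\frac12\|f-f'\|_2+C\Lambda d$. Now (18) gives $\|f-f'\|_2\le C\Lambda d$, and hence $\|r-r'\|_2\le C\Lambda d$. As $\|R\|\le\sqrt{5n}$ on $\Omega_0$, it follows that $\|\hat W-\hat W'\|_F\le C\Lambda d/\sqrt n$.

Next, $|\hat z_\Theta|=|\operatorname{soft}(|z_\Theta|)-\bar\chi_\Theta f_\Theta|$, so the vector of moduli $|\hat z|$ changes by at most $C\Lambda d$. The function $t\mapsto\psi(t^2)$ is $1$-Lipschitz. The Frobenius Gram matrix of the $u_\beta u_\beta^*$, $\Theta\in T$, has norm at most $\|\sum_Tu_\beta u_\beta^*\|\le16n/\theta^2$. Hence $\|\Gamma-\Gamma'\|_F\le C\Lambda d/\sqrt n$ as well.

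The map $X:Y=X-X(X+Y)^{-1}X$ is $C$-Lipschitz in the Frobenius norm for $0\prec X\preceq2I$ and $Y\succeq I/20$. Thus $Q$ is $C\Lambda/\sqrt n$-Lipschitz on $\Omega_0$. By Kirszbraun's theorem it has an extension $\tilde Q$ to all $(\omega,G)$ with the same constant. Lemma 1 gives

$$\big\|\,\|\tilde Q-\mathbb E\tilde Q\|_F\big\|_{L_q}\le C\Lambda(m+\sqrt q)/\sqrt n\le C\theta qm^{3/2}/\sqrt n.$$

Since $\Omega_0$ has probability at least $1/2$, $\|\bar Q-\mathbb E\tilde Q\|_F$ is at most twice this bound. Removing a set of probability at most $e^{-q}$ from $\Omega_0$ leaves an event $\Omega(M,\alpha)$ on which (ii) holds. $\blacksquare$

### C. All iterations

Let $Q_j$ be the matrix (5) in iteration $j$. Put $Y_j=Q_j+\mu H_j$ and $\bar Q_j=\bar Q(M_j,\alpha_j)$. We stop the run at the first *failure*, which is one of two events:

1. $(\omega,G)\notin\Omega(M_j,\alpha_j)$;
2. $\|Y_j-\bar Q_j\|>1/L$.

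*The hypothesis of Proposition 1 persists.* It holds for $j=0$ by (14). Suppose that it holds for $j$ and that $\|Y_j-\bar Q_j\|\le1/L$. Then $\bar Q_j\preceq Y_j+I/L\preceq\bar Q_j+2I/L$. By (iii) and $L\ge7$,

$$\Sigma(2M_j)\preceq M_{j+1}\preceq2\alpha_{j+1}M_j,\qquad M_{j+1}\preceq22\Sigma(M_j)+\tfrac12M_j.\tag{20}$$

In particular, $\Sigma(M_{j+1})\preceq\alpha_{j+1}\Sigma(2M_j)\preceq\alpha_{j+1}M_{j+1}$.

*Failure is unlikely.* Consider a reference run that uses $Y_j=\bar Q_j+\mu H_j$ instead. Its matrices $M_j$ can be generated independently of $(\omega,G)$, up to the first failure of the second kind. Also $\|\mu H_j\|\le1/L$ except with probability $e^{-q}$, if $c_1$ is small. By Proposition 1, the reference run fails with probability at most $CNLe^{-q}$.

Now compare the laws of the stopped record $(\omega,G,Y_0,Y_1,\dots)$ in the two runs. Given the past, $Y_j$ is Gaussian with the same covariance in both, and its means are $Q_j$ and $\bar Q_j$. It is drawn only when $(\omega,G)\in\Omega(M_j,\alpha_j)$. In that case (ii) and (A3) give

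$$\frac{\|Q_j-\bar Q_j\|_F^2}{\mu^2}\le\frac{Cm^4L^2q^6}n\le\frac1L.$$

The density of the true law with respect to the reference law is thus a product of at most $L$ Gaussian likelihood ratios. Each has conditional second moment $\exp(\|Q_j-\bar Q_j\|_F^2/\mu^2)\le e^{1/L}$. So the density has second moment at most $e$. By Cauchy–Schwarz, the true run fails with probability at most $(CNLe^{-q})^{1/2}\le\varepsilon$.

*The error bound.* Suppose that no failure occurs. Put $t_0=44\theta^2/n$, $\kappa_0=2^L\sigma^2$ and $\kappa_{j+1}=22\sigma^2+\kappa_j/2$. We show by induction that $M_j\preceq\kappa_jZ(jt_0)$. This is clear for $j=0$. By (20), (14) and (7),

$$M_{j+1}\preceq22\sigma^2I+\frac{\kappa_j}2\Big(Z(jt_0)+t_0\Psi(Z(jt_0))\Big)\preceq\kappa_{j+1}Z((j+1)t_0).$$

Since $\kappa_L\le45\sigma^2$, Proposition 1(i) gives $\operatorname{supp}(x^\sharp)\subset S$ and

$$|x^\sharp_\Theta-x_\Theta|^2\le180\,\theta^2\sigma^2\,\gamma_\beta(44L\theta^2/n).$$

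This is (8). $\blacksquare$

## IX. Conclusion

Under (A1)–(A3), we have determined up to logarithmic factors how the fine structure of a scene limits recovery, for every receive array. The relevant quantity is the noise gain $\gamma_\beta$ for noisy data and the density $D_\zeta(S)$ for noiseless data. A sequence of LASSO problems attains these limits from one period of Gaussian pulses, while plain $\ell_1$-minimization in general does not.

We do not expect the power $N_R^4$ in (A3) to be optimal, since it arises from our treatment of data reuse. It remains open whether the results extend to deterministic phases, to coherent transmit arrays and to targets off the grid.
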